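# Mixing of coordinate resampling on a rare half-space

Claude

*Autonomous unpublished manuscript*

**Abstract** Multilevel splitting needs a Markov kernel to separate its cloned particles. We analyze the kernel that Cérou, Del Moral, Furon and Guyader apply to Tardos codes: redraw $r$ out of $m$ independent bits, and reject the move if an additive score falls below the current level. The bit probabilities are assumed bounded away from 0 and 1, and constants depend on this bound. If the level set has probability $p$, then for $r=1$ and arbitrary weights the relaxation time is $O(m\log(e/p))$. In the worst case this is optimal up to a factor $\log\log(1/p)$. In particular, the random walk on the solutions of any 0-1 knapsack problem has relaxation time $O(m^2)$ and mixing time $O(m^3)$, against the mixing time $O(m^{9/2+\varepsilon})$ of Morris and Sinclair. When the level lies below the maximal score by a fixed fraction of $m$ times the largest weight, we also optimize over $r$. The best relaxation time is then of order $\log(e/p)$, whatever the dimension, and this order is reached at $r=\lceil m/\log(e/p)\rceil$.

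**Keywords** Rare event · Multilevel splitting · Spectral gap · Metropolis-Hastings · Fingerprinting · Knapsack

## 1 Introduction

Splitting methods estimate a very small probability by driving a population of particles through nested level sets. At each level the survivors are cloned, and a Markov kernel is applied until the clones look independent. The cost of the method is therefore governed by the relaxation time of this kernel on a set of tiny probability.

Cérou et al. (2012) analyze an idealized version in which the clones become exactly independent. One of their applications is the false accusation probability of a Tardos fingerprinting code. There the state is a string of $m$ independent bits, the score is additive, and the kernel redraws $r$ bits chosen at random. They observe that 20 iterations per level nearly give the idealized variance, and they leave $r$ as a free parameter. We ask how the number of iterations must grow with the code length and with the rarity of the event, and how $r$ should be chosen.

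Later analyses of particle methods do not answer this, because they take the mixing rate as an input. This is the case for the spectral gap results of Schweizer (2012), Eberle and Marinelli (2013) and Le Fay et al. (2026).

The closest work comes from approximate counting. For fair bits and $r=1$, the kernel is the lazy random walk on the solutions of a 0-1 knapsack problem. After the subexponential algorithm of Dyer et al. (1993), Morris and Sinclair (2004) proved that this walk mixes in $O(m^{9/2+\varepsilon})$ steps for every $\varepsilon>0$. This is the best general bound known to us. It concerns the uniform law and does not improve when the event is only moderately rare. Knapsack solutions can also be counted approximately by dynamic programming (Dyer 2003), but this says nothing about the kernel.

Our proof starts, like that of Morris and Sinclair, from the complementary encoding of Jerrum and Sinclair (1989), which reduces the problem to a central slab of a smaller cube. We then replace their balanced permutations by a greedy filling in a weighted random order, and apply the Efron-Stein inequality to it. Resampling the position of one item pushes the complementary configuration beyond the level by less than the weight of that same item. The sum over items in the Efron-Stein inequality therefore also pays for the encoding, and only one factor $\log(e/p)$ is lost.

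Section 2 gives the setting and treats $r=1$ with arbitrary weights. Section 3 is devoted to the choice of $r$. Section 4 draws consequences for splitting, Tardos codes and the knapsack walk. The proofs are in the Appendix.

## 2 The single-site kernel

### 2.1 Setting and notation

Fix $0<\delta\le1/2$. The vector $X\in\{0,1\}^m$ has law $\mu$ and independent coordinates, with
$$\rho_i=\mathbb P(X_i=1)\in[\delta,1-\delta].$$
The score is $\Phi(x)=\sum_i g_i(x_i)$. Its weights are $w_i=|g_i(1)-g_i(0)|$, and $W=\max_i w_i$. For a level $L$, put
$$A=\{\Phi\ge L\},\qquad p=\mu(A),\qquad \Lambda=\log(e/p),\qquad \pi=\mu(\,\cdot\mid A).$$
We assume that $p<1$ and that $A$ has at least two points.

The proposal $K_r$ picks a uniform subset $B$ of $r$ indices and redraws the corresponding bits from their laws under $\mu$. The kernel $M_r$ accepts the proposal if it lies in $A$, and stays put otherwise. It is $\pi$-reversible, with spectral gap
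$$\gamma_r=\inf_f\frac{\mathcal E_r(f)}{\operatorname{Var}_\pi(f)},\qquad \mathcal E_r(f)=\frac12\sum_{x,y\in A}\pi(x)M_r(x,y)\big(f(x)-f(y)\big)^2 .$$
The spectrum of $M_r$ is nonnegative (see the Appendix), so $1/\gamma_r$ is its relaxation time.

The letters $c_0,C_0$ denote positive absolute constants, and $c,C$ denote positive constants depending only on $\delta$. Their values may change from line to line.

### 2.2 The spectral gap

**Theorem 1** *Let $q=\mathbb P(\Phi(X)\ge L+2W\mid\Phi(X)\ge L)$. In the setting of Sect. 2.1, whatever the weights,*
$$\gamma_1\ge\frac{c_0\,\delta^6}{m\Lambda}\qquad\text{and}\qquad\gamma_1\ge\frac{c_0\,\delta\,q}{m}.$$

The first bound cannot be improved by more than a factor of order $\log\Lambda$.

**Proposition 1** *For all integers $k\ge2$ and $m\ge2^k+k$, there is an additive score on $m$ fair bits and a level for which $p=2^{1-2^k}$ and $\gamma_1\le 2k/(2^km)$.*

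This bottleneck example is not claimed as new. We believe it goes back to Morris and Sinclair (2004).

**Remarks**

1. Without conditioning the gap is $1/m$. Conditioning on a half-space of probability $p$ thus slows the chain by at most a factor $C\log(e/p)$.
2. The quantity $q$ is a level-crossing probability of the kind that splitting estimates. If the next level is at least $2W$ higher, then $q$ is at least the success rate between the two levels.

## 3 Tuning the kernel

A larger $r$ renews more bits per evaluation of the score, but lowers the acceptance rate. We settle this trade-off when the level is not too close to the maximal score, in the sense that
$$\max\Phi-L\ge\delta\,m\,W.\tag{H}$$
Using the same $\delta$ as before is no restriction, since $\delta$ can always be decreased.

**Theorem 2** *In the setting of Sect. 2.1, assume* (H). *Then*
$$\gamma_r\ge c\,\frac rm\quad\text{for }1\le r\le\lceil m/\Lambda\rceil,\qquad\qquad\gamma_r\le C\,\frac rm\,e^{-c\Lambda r/m}\quad\text{for }1\le r\le m .$$
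*Consequently $c/\Lambda\le\gamma_{\lceil m/\Lambda\rceil}\le\max_r\gamma_r\le C/\Lambda$.*

**Remarks**

1. Up to the block size $m/\Lambda$, rejections cost only a constant factor. Beyond it, the upper bound decays exponentially in $\Lambda r/m$.
2. Proposition 1 shows that the lower bound fails without some condition such as (H). We do not determine the best $r$ for arbitrary weights and levels.

## 4 Applications

### 4.1 Variance of the fixed-levels algorithm

Take levels $-\infty=L_0<L_1<\dots<L_n=L$. Let $A_k=\{\Phi\ge L_k\}$, $p_k=\mu(A_{k+1})/\mu(A_k)\in(0,1)$ and $p_*=\min_kp_k$. Run the fixed-levels algorithm with multinomial resampling, applying $J$ times at level $k$ the kernel $M_r$ associated with $A_k$. By Proposition 3 of Cérou et al. (2012), its asymptotic relative variance $V$ is at least the idealized value
$$V_*=\sum_{k=0}^{n-1}\frac{1-p_k}{p_k}.$$

**Corollary 1** *Let $0<\varepsilon<1$. Then $V\le V_*/(1-\varepsilon)$ in each of the following cases:*

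*(i) $r=1$ and $J\ge C\,m\Lambda\log\frac1{\varepsilon p_*}$;*

*(ii)* (H) *holds, $r=\lceil m/\Lambda\rceil$ and $J\ge C\Lambda\log\frac1{\varepsilon p_*}$.*

In case (ii), one value of $r$ serves for all levels, and the number of score evaluations per particle does not depend on $m$.

### 4.2 Tardos codes

Fix the biases $\rho_i\in[\delta_0,1-\delta_0]$ and the pirated word $y\in\{0,1\}^m$. The score of Tardos (2003) has
$$g_i(1)=y_i\sqrt{(1-\rho_i)/\rho_i},\qquad g_i(0)=-y_i\sqrt{\rho_i/(1-\rho_i)}.$$
Suppose that at least $\nu m$ of the $y_i$ equal 1. Then $\max\Phi\ge\nu m\sqrt{\delta_0}$ and $W\le\sqrt{2/\delta_0}$. Hence (H) holds with $\delta=\nu\delta_0/3$ for every threshold $L\le\frac12\max\Phi$.

For fixed $\nu$ and $\delta_0$, one should therefore redraw about $m/\Lambda$ bits, and a number of iterations of order $\Lambda$ suffices. In the experiment of Cérou et al. (2012), $m=200$ and $\Lambda\approx21$. This agrees in order of magnitude with their 20 iterations, although our constants are far too crude to certify that figure.

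### 4.3 The knapsack walk

**Corollary 2** *For any nonnegative $w_1,\dots,w_m$ and $b$, the lazy single-flip walk on $\{x\in\{0,1\}^m:\sum_i w_ix_i\le b\}$ has relaxation time $O(m^2)$. From any starting point, it is within total variation distance $\varepsilon$ of the uniform law after $O\big(m^2(m+\log(1/\varepsilon))\big)$ steps.*

With Proposition 1, the worst-case relaxation time lies between $c_0m^2/\log m$ and $C_0m^2$. The exact order of the mixing time remains open.

## Appendix: Proofs

Exchanging 0 and 1 in some coordinates, we may assume $g_i(1)\le g_i(0)$ for all $i$. We identify $x$ with the set $\{i:x_i=1\}$ and write
$$S(x)=\sum_{i\in x}w_i,\qquad b=\max\Phi-L,\qquad \ell(x)=\Phi(x)-L=b-S(x).$$
Then $A=\{S\le b\}$ is closed under taking subsets. For $j\in z$ let $\nabla_jf(z)=f(z)-f(z\setminus j)$, and set
$$\mathcal D(f)=\sum_{z\in A}\pi(z)\sum_{j\in z}\big(\nabla_jf(z)\big)^2 .$$

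For a block $B$, let $E_B$ be the conditional expectation under $\pi$ given the bits outside $B$, and let $v_Bf$ be the corresponding conditional variance. Let $\alpha_B(x)$ be the probability that redrawing $B$ from $x$ is accepted. It depends only on the bits outside $B$. Thus $M_r$ is the average over $B$ of the nonnegative operators $\alpha_BE_B+(1-\alpha_B)\mathrm{Id}$, and
$$\mathcal E_r(f)=\mathbb E\,\pi(\alpha_B\,v_Bf).\tag{1}$$
For $r=1$, a direct computation gives
$$\mathcal E_1(f)=\frac1m\sum_j\pi(v_{\{j\}}f)=\frac1m\sum_{z\in A}\pi(z)\sum_{j\in z}(1-\rho_j)\big(\nabla_jf(z)\big)^2\ge\frac\delta m\,\mathcal D(f).\tag{2}$$

Theorem 1 rests on two lemmas. The first is a conditional form of the Kolmogorov-Rogozin inequality (Rogozin 1961), close in spirit to the local tail estimates of Keller and Klein (2019).

**Lemma 1** *For $s>0$ let $\Omega(s)=\sum_i\min(1,w_i/s)^2$. Then $\pi(\ell\le s)\le3\delta^{-2}\sqrt{\Lambda/\Omega(s)}$.*

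*Proof* Write $\Omega=\Omega(s)$, $u_i=\min(1,w_i/s)$, and $Z_k=\sum_iu_i^k(\rho_i-x_i)$ for $k=1,2$. Hoeffding's lemma gives $\mu(e^{\lambda Z_k})\le e^{\lambda^2\Omega/8}$. By Jensen's inequality, for $\lambda>0$,
$$e^{\lambda\pi(Z_k^+)}\le1+p^{-1}e^{\lambda^2\Omega/8}\le e^{\Lambda+\lambda^2\Omega/8}.$$
Optimizing in $\lambda$ yields $\pi(Z_k^+)\le\sqrt{\Omega\Lambda}$.

The function $\varphi=\min(1,\ell^+/(2s))$ is nonincreasing in $x$ and satisfies $0\le\varphi\le\mathbb 1_A$. If $0\le\ell(x)\le s$ and $i\in x$, then $\varphi(x\setminus i)-\varphi(x)\ge u_i/2$. Hence
$$\mu\big((\rho_i-x_i)\varphi\big)=(1-\rho_i)\,\mu\big(x_i(\varphi(x\setminus i)-\varphi(x))\big)\ge\frac{\delta u_i}2\,\mu\big(x_i\mathbb 1_{0\le\ell\le s}\big).$$
Multiply by $u_i$, sum over $i$, and use $\sum_iu_i^2x_i\ge\delta\Omega-Z_2$. After division by $p$, this gives
$$\delta\,\Omega\,\pi(\ell\le s)\le\frac2\delta\,\pi(Z_1^+)+\pi(Z_2^+)\le\frac3\delta\sqrt{\Omega\Lambda}.\qquad\square$$

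The second lemma is the core of the argument. It involves only the counting measure.

**Lemma 2** *Let $D$ be a set of $d\ge1$ items with positive weights, and let $h>0$. For $z\subset D$ put $t(z)=S(z)-S(D)/2$, and let $H=\{z:|t(z)|\le h\}$. For a function $f$ on $\{t\le h\}$, define*
$$\mathcal G=2^{-d}\sum_{z\in H}\sum_{j\in z}\big(\nabla_jf(z)\big)^2,\qquad \mathcal G_i=2^{-d}\sum_{\substack{z\not\ni i\\ -w_i<t(z)\le h}}\ \sum_{j\in z}\big(\nabla_jf(z)\big)^2 .$$
*Then*
$$2^{-d}\sum_{z\in H}\big(f(z)-f(D\setminus z)\big)^2\le C_0\Big(\mathcal G+\sum_{i\in D}\min(1,w_i/h)^2\,\mathcal G_i\Big).$$
*If $h\ge\max_{i\in D}w_i$, the sum over $i$ can be omitted.*

*Proof* Set
$$\sigma^2=\sum_{i\in D}w_i^2,\qquad \bar w=\max_{i\in D}w_i,\qquad \eta=\min(h,\sigma/8),\qquad a_i=\min(1,w_i/\eta),\qquad \beta=\frac{\eta+\bar w}\sigma .$$
Note that $\bar w\le\sigma$, $\beta\le9/8$ and $w_i\le\beta\sigma a_i$.

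*Step 1: a random increasing path.* Let $T_i$, $i\in D$, be independent real variables with
$$\mathbb P(T_i\le\theta)=\frac{e^{\theta w_i}}{1+e^{\theta w_i}} .$$
The set $\xi(\theta)=\{i:T_i\le\theta\}$ grows from $\emptyset$ to $D$ one item at a time, and
$$\mathbb P(\xi(\theta)=z)=\frac{2^{-d}e^{\theta t(z)}}{\Pi(\theta)},\qquad\Pi(\theta)=\prod_{i\in D}\cosh(\theta w_i/2).$$
The function $v\mapsto\log\cosh\sqrt v$ is concave and vanishes at 0, so it is subadditive. Therefore $\Pi(\theta)\ge\cosh(\theta\sigma/2)$, and
$$\int_{\mathbb R}\frac{e^{|\theta|\sigma/4}}{\Pi(\theta)}\,d\theta\le\frac{16}\sigma.\tag{3}$$

An edge $e=(z,j)$, with $j\in z$, joins $z\setminus j$ to $z$. Its *height* is $t(z)$, its *weight* is $w_e=w_j$, and $\nabla_ef=\nabla_jf(z)$. It is *crossed* at time $\theta$ if $T_j=\theta$ and $\xi(\theta)=z$. The density of this event in $\theta$ is $\mathbb P(\xi(\theta)=z)\,w_j/(1+e^{\theta w_j})$, that is,
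$$\kappa_e(\theta)=\frac{2^{-d}w_e}{\Pi(\theta)}\cdot\frac1{e^{-\theta t(z)}+e^{-\theta t(z\setminus j)}}\le\frac{2^{-d}w_e\,e^{\theta\tau}}{\Pi(\theta)}\quad\text{for all }\tau\in[t(z\setminus j),t(z)].\tag{4}$$
Crossed edges whose heights lie in an interval of length $u$ have total weight at most $u+\bar w$.

Let $R$ be the sum of $(\nabla_ef)^2/w_e$ over the crossed edges with height in $[-\eta,\eta]$. By (3) and (4),
$$\mathbb E R\le16\,\mathcal G/\sigma.\tag{5}$$

*Step 2: the greedy filling.* For $u\in[0,\eta]$, let $Y_u$ be the last state of the path with $t\le u$. It exists and differs from $D$, because $t(\emptyset)<0$ and $t(D)\ge\sigma/2$. Let $U$ be uniform on $[0,\eta]$ and independent of $T=(T_i)$, and put $Y=Y_U$. We claim that
$$\operatorname{Var}f(Y)\le16\beta\,\mathcal G+96\beta\sum_ia_i^2\,\mathcal G_i.\tag{6}$$

The edges between $Y_0$ and $Y$ have height in $(0,\eta]$. By Cauchy-Schwarz and (5),
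$$\mathbb E\operatorname{Var}(f(Y)\mid T)\le\mathbb E\big(f(Y)-f(Y_0)\big)^2\le(\eta+\bar w)\,\mathbb ER\le16\beta\,\mathcal G .$$

It remains to bound the variance of $F(T)=\mathbb E[f(Y)\mid T]$. Let $T^{(i)}$ be $T$ with $T_i$ replaced by an independent copy $T_i'$. The Efron-Stein inequality (Efron and Stein 1981; Steele 1986) and symmetry give
$$\operatorname{Var}F\le\sum_i\mathbb E\big[(F(T)-F(T^{(i)}))^2\,;\,T_i<T_i'\big].$$

Fix $i$ and $u$, assume $T_i<T_i'$, and denote by $\xi'$ and $Y_u'$ the objects built from $T^{(i)}$. Then $\xi'=\xi\setminus i$ on $[T_i,T_i')$, and $\xi'=\xi$ elsewhere. Let $\theta_u$ be the time at which $t(\xi)$ first exceeds $u$.

If $\theta_u\notin[T_i,T_i']$, then $Y_u'=Y_u$. Otherwise $\xi'(\theta_u-)=Y_u\setminus i$, and $t(\xi')$ first exceeds $u$ at some time $\theta_u'\in[\theta_u,T_i']$. In that case $Y'_u$ is reached from $Y_u\setminus i$ through the edges that $\xi'$ crosses during $[\theta_u,\theta_u')$. Their upper endpoints have the form $\xi(\theta)\setminus i$ with $t(\xi(\theta))>u$, so their heights lie in $(u-w_i,u]$.

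Let $\Gamma_i$ be the set of edges $(z,j)$ crossed by $\xi'$ after time $T_i$ such that $i\notin z$ and $-w_i<t(z)\le\eta$. A given height lies in $(U-w_i,U]$ with probability at most $a_i$. Averaging over $U$ therefore gives
$$|F(T)-F(T^{(i)})|\le\mathbb E\big[\mathbb 1_{i\in Y}|\nabla_if(Y)|\ \big|\ T\big]+a_i\sum_{e\in\Gamma_i}|\nabla_ef|.\tag{7}$$

Consider the second term of (7). If $-w_i<t(z)\le\eta$, then $e^{\theta t(z)}\,\mathbb P(T_i\le\theta)\le e^{|\theta|\eta}$ for every real $\theta$; for $\theta<0$, use $\mathbb P(T_i\le\theta)\le e^{\theta w_i}$. Since $T_i$ is independent of $\xi'$, (3) and (4) give
$$\mathbb P(e\in\Gamma_i)\le16\cdot2^{-d}w_e/\sigma .$$
The total weight of $\Gamma_i$ is at most $\eta+w_i+\bar w\le2\beta\sigma$. Hence
$$\mathbb E\Big(\sum_{e\in\Gamma_i}|\nabla_ef|\Big)^2\le2\beta\sigma\,\mathbb E\sum_{e\in\Gamma_i}\frac{(\nabla_ef)^2}{w_e}\le32\beta\,\mathcal G_i.$$

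For the first term of (7), decompose according to the item that follows $Y$:
$$\mathbb P(Y=z)=\sum_{k\notin z}\mathbb P\big((z\cup k,k)\text{ is crossed}\big)\;\mathbb P\big(t(z)\le U<t(z)+w_k\big).$$
The second factor is at most $a_k$, and vanishes unless $-w_k<t(z)\le\eta$. In that case (4) applies with some $\tau\in[0,\eta]$, so the first factor is at most $16\cdot2^{-d}w_k/\sigma\le16\cdot2^{-d}\beta a_k$. Thus
$$\mathbb E\sum_{i\in Y}\big(\nabla_if(Y)\big)^2\le16\beta\sum_ka_k^2\,\mathcal G_k .$$
Squaring (7), applying Jensen's inequality and summing over $i$ gives $\operatorname{Var}F\le96\beta\sum_i a_i^2\mathcal G_i$. This proves (6).

*Step 3: from the greedy filling to the slab.* Let $\bar f=\mathbb Ef(Y)$ and $\mathcal V=2^{-d}\sum_{x\in H}(f(x)-\bar f)^2$. We show that
$$\mathcal V\le C_0\big(\mathcal G+\beta\operatorname{Var}f(Y)\big).\tag{8}$$

Suppose first that $h>\sigma/8$, so that $\beta\ge1/8$. The set $\xi(0)$ is uniform. Given $\xi(0)=x\in H$, let $\Gamma$ be the part of the path between $x$ and $Y$. If $t(x)\le U$, its edges are crossed at positive times and have heights in $(t(x),U]$. Otherwise they are crossed at nonpositive times and have heights in $(U,t(x)]$. In both cases, an edge $e=(z,j)\in\Gamma$ crossed at time $\theta_e$ satisfies
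$$z\in H\qquad\text{and}\qquad\theta_e\,t(z)\le|\theta_e|\sigma/8 .$$

Each $|T_j|$ is independent of $\xi(0)$ and has density at most $w_j/2$. Writing $\mathbb E_x$ for the expectation given $\xi(0)=x$, we get $\mathbb E_x\sum_jw_je^{-|T_j|\sigma/8}\le4\sigma$. By Cauchy-Schwarz,
$$\big(f(x)-\mathbb E_xf(Y)\big)^2\le4\sigma\,\mathbb E_x\sum_{e\in\Gamma}\frac{(\nabla_ef)^2}{w_e}\,e^{|\theta_e|\sigma/8}.$$
Multiply by $2^{-d}$ and sum over $x\in H$. By (3) and (4), the result is at most $64\,\mathcal G$. Moreover $2^{-d}\sum_x(\mathbb E_xf(Y)-\bar f)^2\le\operatorname{Var}f(Y)$. Hence $\mathcal V\le128\,\mathcal G+2\operatorname{Var}f(Y)$, which gives (8).

Suppose now that $h\le\sigma/8$, so that $\eta=h$. Both endpoints of an edge incident to $x\in H$ satisfy $|t|\le9\sigma/8$, and $\Pi(\theta)\le e^{1/8}$ for $|\theta|\le1/\sigma$. Integrating the equality in (4) over these $\theta$ shows that such an edge is crossed with probability at least $2^{-d}w_e/(4\sigma)$.

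Let $N(x)$ be the total weight of the crossed edges incident to $x$. Then
$$\mathbb EN(x)\ge2^{-d}\sigma/4\quad\text{for }x\in H,\qquad\qquad\sum_{x\in H}N(x)\le2(2h+\bar w)\le4\beta\sigma .$$
If $x\in H$ and $N(x)>0$, then $x$ is on the path, and the edges between $x$ and $Y$ have height in $[-\eta,\eta]$. So $(f(x)-f(Y))^2\le2\beta\sigma R$. Therefore
$$\frac\sigma4\,\mathcal V\le\mathbb E\sum_{x\in H}N(x)\big(f(x)-\bar f\big)^2\le4\beta\sigma\big(2\operatorname{Var}f(Y)+4\beta\sigma\,\mathbb ER\big),$$
and (8) follows from (5).

*Step 4: conclusion.* Since $H$ is stable under complementation, the left-hand side in the lemma is at most $4\mathcal V$. By (6) and (8), it is at most
$$C_0\Big(\mathcal G+\beta^2\sum_ia_i^2\,\mathcal G_i\Big).$$
If $\eta=h$, this is the first claim. If $\eta=\sigma/8$, then $\sum_ia_i^2\le64$. The terms with $w_i\le h$ satisfy $\mathcal G_i\le\mathcal G$ and are absorbed in the first term, while for the others $a_i\le1=\min(1,w_i/h)$.

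Finally, if $h\ge\bar w$, then $\mathcal G_i\le\mathcal G$ for all $i$, and $\beta^2\sum_ia_i^2\le(1+\bar w/\eta)^2\le81$. $\square$

*Proof of Theorem 1* In view of (2), it suffices to prove
$$\operatorname{Var}_\pi f\le C_0\,\delta^{-5}\Lambda\,\mathcal D(f)\qquad\text{and}\qquad q\operatorname{Var}_\pi f\le C_0\,\mathcal D(f).\tag{9}$$
The proof of the first inequality will apply to every nonempty set $\{S\le b\}$ with nonnegative weights, a fact we use later.

Replace the zero weights by a small $\epsilon>0$, and $b$ by $b+(m+1)\epsilon$. This leaves $A$ unchanged and increases $\ell$. So we may assume that all weights are positive and that $\ell>0$ on $A$.

Fix $s>0$. For every $y$ we have $\operatorname{Var}_\pi f\le\sum_x\pi(x)(f(x)-f(y))^2$. Hence
$$\pi(\ell\ge s)\operatorname{Var}_\pi f\le\frac1{p^2}\sum_{\substack{x,y\in A\\ \ell(x)+\ell(y)\ge s}}\mu(x)\mu(y)\big(f(x)-f(y)\big)^2.\tag{10}$$

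Group the pairs $x\ne y$ according to $I=x\cap y$ and $D=x\triangle y$. Both $\mu(x)\mu(y)$ and $h=(\ell(x)+\ell(y))/2\ge s/2$ depend only on $(I,D)$. For $\zeta\subset D$, put $z=I\cup\zeta$ and $z'=I\cup(D\setminus\zeta)$. Then
$$\mu(z)\mu(z')=\mu(x)\mu(y),\qquad\ell(z)=h-t(\zeta),\qquad\ell(z')=h+t(\zeta).$$
So $\zeta\in H$ exactly when $z$ and $z'$ both lie in $A$. Furthermore, if $i\in D\setminus\zeta$ and $-w_i<t(\zeta)\le h$, then
$$z\in A,\qquad i\in z',\qquad z'\setminus i\in A .$$

Apply Lemma 2 to $\zeta\mapsto f(I\cup\zeta)$ in each group. The pair $(z,z')$ determines $(I,D,\zeta)$, so the right-hand side of (10) is at most
$$\frac{C_0}{p^2}\sum_{z\in A}\mu(z)\sum_{j\in z}\big(\nabla_jf(z)\big)^2\Big[\mu(A)+\sum_{i=1}^m\min(1,2w_i/s)^2\;\mu\{z'\ni i:\ z'\setminus i\in A\}\Big].$$
The last probability is at most $p\,\rho_i/(1-\rho_i)\le p/\delta$. We obtain
$$\pi(\ell\ge s)\operatorname{Var}_\pi f\le C_0\big(1+4\delta^{-1}\Omega(s)\big)\,\mathcal D(f).$$

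Take for $s$ a median of $\ell$ under $\pi$. Then $\pi(\ell\ge s)\ge1/2$, and Lemma 1 gives $\Omega(s)\le36\,\delta^{-4}\Lambda$. This is the first inequality of (9).

Take instead $s=2W$. Then $h\ge W$, so the sum over $i$ can be omitted, which gives the second inequality. $\square$

*Proof of Proposition 1* Take $k$ items of weight 1, $2^k$ items of weight $k$, the others of weight 0, and $b=k$. The items of weight 0 play no role. Ignoring them, $A$ consists of the $2^k$ sets of light items and the $2^k$ heavy singletons, which gives the value of $p$.

Let $f$ indicate the presence of a light item. Then $\operatorname{Var}_\pi f\ge15/64$. Only the $k$ edges from $\emptyset$ to a light singleton contribute to (2), so $\mathcal E_1(f)=k/(2^{k+2}m)$. $\square$

For Theorem 2 we need to know that very small acceptance probabilities are unlikely, from every starting point. We normalize $W=1$ from now on.

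**Lemma 3** *Assume* (H) *and $r\le\lceil m/\Lambda\rceil$. For every $x\in A$,*
$$\mathbb E\log^2\big(e/\alpha_B(x)\big)\le C,$$
*where $B$ is a uniform $r$-subset, possibly conditioned to contain a given index.*

*Proof* We use Kolmogorov's converse exponential inequality (Ledoux and Talagrand 1991, Lemma 8.1). It provides absolute constants $K,\epsilon_0>0$ with the following property. If $Z$ is a sum of independent centered variables bounded by 1, with variance $v$, then $\mathbb P(Z>u)\ge e^{-u^2/v}$ whenever $K\sqrt v\le u\le\epsilon_0v$.

Set
$$Q_B=\sum_{i\in B}w_i^2,\qquad\Delta_B=\sum_{i\in B}w_i(\rho_i-x_i)-\ell(x).$$
For fixed $B$, we have $\alpha_B(x)=\mathbb P(Z\ge\Delta_B)$ with $Z=\sum_{i\in B}w_i(\rho_i-X_i)$. Also $\alpha_B(x)\ge\delta^r$, because the proposal may reproduce $x$.

Suppose $Q_B\ge\delta^2r/2$, so that $v\ge\delta^3r/4$, and take $u=\max(\Delta_B,K\sqrt v)$. If $u\le\epsilon_0v$, then $\log(1/\alpha_B)\le u^2/v$. Otherwise $u^2/v\ge cr$, and $\log(1/\alpha_B)\le r\log(1/\delta)\le Cu^2/v$. Thus, for every $B$,
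$$\log(e/\alpha_B(x))\le C\Big(1+\frac{(\Delta_B^+)^2}r+r\,\mathbb 1_{Q_B<\delta^2r/2}\Big).\tag{11}$$

Now let $B$ be uniform. Since $p<1$, we have $\sum_iw_i>b\ge\delta m$. Hence $\sum_i w_i^2\ge\delta^2m$ and $\mathbb EQ_B\ge\delta^2r$. Hoeffding's inequality gives $\mu(S)-b\le\sqrt{m\Lambda}$. Also $r\le Cm/\Lambda$, because $\Lambda\le1+m\log(1/\delta)$. Therefore
$$\mathbb E\Delta_B=\frac rm\big(\mu(S)-b\big)-\Big(1-\frac rm\Big)\ell(x)\le C\sqrt r .$$
Hoeffding's inequality also holds for sampling without replacement (Hoeffding 1963, Sect. 6). It gives, for $u>0$,
$$\mathbb P\big(\Delta_B\ge C\sqrt r+u\big)\le e^{-u^2/(2r)},\qquad\mathbb P\big(Q_B<\delta^2r/2+1\big)\le Ce^{-cr}.$$
With (11), this proves the unconditional claim.

To condition on $j\in B$, exchange a uniform element of $B$ for $j$ whenever $j\notin B$. This changes $\Delta_B$ by at most 2 and $Q_B$ by at most 1, so the same estimates apply. $\square$

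*Proof of Theorem 2* We first show that
$$\operatorname{Var}_\pi f\le C\,\mathcal D(f),\qquad\text{and}\qquad q\ge c\ \text{ if }m\ge5/\delta.\tag{12}$$
If $m<5/\delta$, then $\Lambda\le C$ and (9) suffices.

Otherwise $b\ge5$. Let $0\le u\le2$, and let $x$ satisfy $u\le\ell(x)<u+\delta/4$. Then $S(x)\ge b/2\ge\delta m/2$, so $x$ contains at least $\delta m/4$ items of weight at least $\delta/4$. Removing one of them gives a point of $\{\ell\ge u+\delta/4\}$ with mass at least $\delta\pi(x)$. Each point arises in this way at most $m$ times. Hence
$$\pi(\ell\ge u)\le(1+4\delta^{-2})\,\pi(\ell\ge u+\delta/4).$$
Iterating $\lceil8/\delta\rceil$ times from $u=0$ gives $q\ge c$, and (12) follows from (9).

*Lower bound.* Norms are those of $L^2(\pi)$. Let
$$\mathcal H=\mathbb E\,\pi(v_Bf)=\mathbb E\|f-E_Bf\|^2 .$$
Draw independent uniform indices $i_1,\dots,i_r$, and complete them at random to a uniform $r$-subset $B$. Put $f_0=f$ and $f_k=E_{\{i_k\}}f_{k-1}$. These orthogonal projections all fix $E_Bf$, so
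$$\sum_{k=1}^r\|f_{k-1}-f_k\|^2\le\|f-E_Bf\|^2,\qquad\|f-f_k\|\le2\|f-E_Bf\|.$$
By (2), $\mathbb E\|f_{k-1}-f_k\|^2\ge(\delta/m)\,\mathbb E\,\mathcal D(f_{k-1})$. Averaging over $k$ and over the indices, we find a deterministic function $g$ such that
$$\|f-g\|^2+\frac{\delta r}m\,\mathcal D(g)\le5\,\mathcal H.\tag{13}$$
By (12) and (13),
$$\operatorname{Var}_\pi f\le2\|f-g\|^2+2\operatorname{Var}_\pi g\le C\,\frac mr\,\mathcal H.\tag{14}$$

It remains to compare $\mathcal H$ with (1). Given the bits outside $B$, the law $\pi$ is a product measure conditioned on a half-space of probability $\alpha_B$. The first inequality of (9) therefore gives
$$v_Bg\le C\log(e/\alpha_B)\,E_B\Big[\sum_{j\in x\cap B}(\nabla_jg)^2\Big].$$
Fix $\lambda>0$ and let $\chi_B=\mathbb 1\{\log(e/\alpha_B)>\lambda\}$. By Lemma 3, for every $x\in A$,
$$\mathbb E\chi_B\le\mathbb E\big[\chi_B\log(e/\alpha_B)\big]\le C/\lambda,$$
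and the same holds given $j\in B$, an event of probability $r/m$. Using $v_Bf\le2E_B[(f-g)^2]+2v_Bg$ and then (13), we get
$$\mathbb E\,\pi(\chi_B\,v_Bf)\le\frac C\lambda\Big(\|f-g\|^2+\frac rm\,\mathcal D(g)\Big)\le\frac C\lambda\,\mathcal H .$$
Choose $\lambda=\lambda(\delta)$ so that this is at most $\mathcal H/2$. Then (1) gives $\mathcal E_r(f)\ge e^{1-\lambda}\mathcal H/2$, and (14) yields $\gamma_r\ge cr/m$.

*Upper bound.* If $m<5/\delta$ the bound is trivial, since $\gamma_r\le1$ and $\Lambda\le C$. Assume $m\ge5/\delta$.

Let $P_s$ be the semigroup that redraws each bit at rate 1 under $\mu$. It is hypercontractive: there is $a=a(\delta)>0$ such that
$$\|P_sf\|_{L^2(\mu)}\le\|f\|_{L^{1+e^{-as}}(\mu)}\qquad\text{for all }f\text{ and }s\ge0$$
(Diaconis and Saloff-Coste 1996, Lemma 3.2 and Theorems 3.5 and A.2).

The operators $K_r$ and $P_s$ are both diagonal in the orthogonal basis $\prod_{i\in I}(x_i-\rho_i)$. The eigenvalues of $P_s$ are $e^{-s|I|}$, and those of $K_r$ are $\mathbb P(B\cap I=\emptyset)\le e^{-|I|r/m}$. So the stationary acceptance rate satisfies
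$$p^{-1}\langle\mathbb 1_A,K_r\mathbb 1_A\rangle_\mu\le p^{-1}\|P_{r/(2m)}\mathbb 1_A\|_{L^2(\mu)}^2\le p^{\tanh(ar/(4m))}\le Ce^{-c\Lambda r/m}.$$
An accepted move changes at most $r$ bits. Hence the coordinate functions satisfy $\sum_j\mathcal E_r(x_j)\le Cr\,e^{-c\Lambda r/m}$.

On the other hand, $\pi(x_j=1)=\rho_j\,\pi(x\cup j\in A)$ lies in $[\delta q,1-\delta]$. By (12), $\sum_j\operatorname{Var}_\pi(x_j)\ge\delta^2qm\ge cm$. Dividing the two estimates gives the upper bound.

The last assertion follows because $ue^{-cu}$ is bounded for $u\ge0$. $\square$

*Proof of Corollary 1* Let $\mu_k=\mu(\cdot\mid A_k)$, and let $M^{(k)}$ be the kernel $M_r$ associated with $A_k$. Put
$$\psi_n=1,\qquad\psi_k=p_k^{-1}\,\mathbb 1_{A_{k+1}}\,\big(M^{(k+1)}\big)^J\psi_{k+1}.$$
Then $\mu_k(\psi_k)=1$, and formula (2) of Cérou et al. (2012) reads $V=\sum_{k<n}V_k$ with $V_k=\operatorname{Var}_{\mu_k}(\psi_k)$. If all the kernels have gap at least $\gamma$, then
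$$V_k\le\frac{1-p_k}{p_k}+\frac{e^{-2\gamma J}}{p_k}\,V_{k+1},\qquad V_n=0 .$$
As soon as $e^{-2\gamma J}\le\varepsilon p_*$, summing over $k$ gives $V\le V_*+\varepsilon V$.

Lowering the level preserves (H) and does not increase $\Lambda$. We may therefore take $\gamma=c/(m\Lambda)$ in case (i), by Theorem 1, and $\gamma=c/\Lambda$ in case (ii), by Theorem 2. $\square$

*Proof of Corollary 2* The walk is $M_1$ with $\delta=1/2$, and $p\ge2^{-m}$. By (2) and (9), $\gamma_1\ge c_0/m^2$. After $k$ steps, the total variation distance to the uniform law is at most $|A|^{1/2}(1-\gamma_1)^k\le2^{m/2}e^{-\gamma_1k}$. $\square$
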